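\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bW}{{\bf W}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bX}{{\bf X}}
\newcommand{\Dt}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Counting Frequencies in Coupled Oscillatory RNNs:\\ A sharp law for the cost of long memory with stable gradients}
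\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weakly coupled oscillators give recurrent networks whose gradients neither explode nor vanish. We determine what such networks can remember. If the oscillators have $k$ natural frequencies, $0\le k\le\log_2N$, then the smallest readout that recalls one token from a random sequence of length $N$ has norm $\exp\big(\Theta((k+1)N^{1/(k+1)})\big)$, however many neurons are used. The cost is thus $e^{\Theta(N)}$ for the coupled oscillatory RNN (coRNN) with fixed hyperparameters, and $e^{\Theta(\sqrt N)}$ when its one frequency is chosen optimally. It is polynomial if and only if there are at least of order $\log N$ frequencies. The upper bound comes from a quantitative universality theorem for gradient-stable networks. With $\log N$ frequencies it shows that stochastic gradient descent learns every normalized polynomial of fixed degree in the tokens in polynomial time. For worst-case inputs, the exponent $1/(k+1)$ persists for arbitrary Lipschitz readouts.
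\end{abstract}

\section{Introduction}

A standard explanation for the difficulty of learning long time dependencies with recurrent neural networks (RNNs) is that gradients explode or vanish \cite{BSF}. One influential remedy is to discretize a differential equation with a small time step, so that each step is close to an isometry. The coupled oscillatory RNN (coRNN) of Rusch and Mishra \cite{RM} does this with a network of damped oscillators, and it has led to a family of oscillatory sequence models \cite{Uni,LinOSS}.

The case for coRNN has two parts: its gradients are stable, and this stability leaves it expressive enough for long-range tasks. In \cite{RM} the second part rests on experiments and heuristics. The authors ask for a universality theorem and suggest that it might come from the harmonics which nonlinear oscillators generate. Universality of neural oscillators was later proved in \cite{LRM}, but without a bound on the weights, and such a bound is the hypothesis of the gradient estimates. This leaves open what a \emph{gradient-stable} oscillator network can remember, and at what cost.

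In this article we answer the question with upper and lower bounds that match up to a constant in the exponent. We allow any number of neurons and measure cost by the norm of the readout. This norm measures how much the output amplifies errors in the hidden state, and it controls the work needed for training. The cost turns out to depend on the number $k$ of \emph{distinct natural frequencies}, as summarized in Table~\ref{tab:law}. In particular, coRNN is universal within its stable regime. Yet although no gradient vanishes, it needs an exponentially large readout to recall a single token, and a wider network does not help. Giving the neurons about $\log N$ different frequencies reduces the cost to a polynomial with the same gradient bounds, and no smaller order of frequencies does so.

\begin{table}[h]
\centering
\caption{Readout norm that is necessary and sufficient to recall the middle one of $N$ random tokens, at unlimited width (Theorem~\ref{thm:law}).}
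\label{tab:law}
\medskip
\begin{tabular}{lll}
\toprule
Frequencies & Example & Readout norm\\
\midrule
$k=0$ (slow neurons only) & coRNN with fixed $\gamma$ & $\exp(\Theta(N))$\\
$k=1$ & coRNN with the best $\gamma=\gamma(N)$ & $\exp(\Theta(\sqrt N))$\\
$k\le\log_2N$ & $k$ groups of neurons & $\exp(\Theta((k+1)N^{1/(k+1)}))$\\
$k=\lfloor\log_2N\rfloor$ & geometrically spaced frequencies & $N^{\Theta(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The oscillatory RNN}

We consider the version of coRNN used in the experiments of \cite{RM}, and let the frequency and damping parameters depend on the neuron:
\begin{equation}\label{eq:rnn}
\begin{aligned}
\by_n&=\by_{n-1}+\Dt\,\bz_n,\\
\bz_n&=\bz_{n-1}+\Dt\,\sigma(\bW\by_{n-1}+\cW\bz_{n-1}+\bV u_n+\bb)-\Dt\,\gamma\odot\by_{n-1}-\Dt\,\epsilon\odot\bz_{n-1}.
\end{aligned}
\end{equation}
Here $\sigma=\tanh$, the vectors $\by_n,\bz_n,\gamma,\epsilon$ lie in $\R^m$, and $\odot$ is the entrywise product. As in the analysis of \cite{RM}, $1\le n\le N$ and $\Dt=1/N$. The tokens $u_n$ are scalars unless stated otherwise. We measure the state in the energy variables
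\[
\bX_n=(g\odot\by_n,\bz_n),\qquad g_i=\max(1,\sqrt{\gamma_i}).
\]
The output is $o=\bc^\top\bX_N+o_0$, and $\|\bc\|_1$ is the \emph{readout norm}.

Fix $B\ge2$. The class $\cN(N,k,B)$ consists of the networks \eqref{eq:rnn}, of any width and with any $\bV,\bb$, such that
\begin{equation}\label{eq:class}
\|\bW\|_\infty,\ \|\cW\|_\infty,\ \|\bX_0\|_\infty\le B,\qquad 0\le\epsilon_i\le B,\qquad 0\le\gamma_i\le 2N^2,
\end{equation}
and such that, for some numbers $\Omega_1,\dots,\Omega_k$,
\begin{equation}\label{eq:bands}
\text{every }\sqrt{\gamma_i}\text{ is within }B\text{ of one of }\Omega_0:=0,\ \Omega_1,\dots,\Omega_k.
\end{equation}
Matrix norms are operator norms. The $\Omega_j$ may depend on $N$, and slow neurons are not counted in $k$. Throughout, $c,C>0$ denote constants that depend only on $B$ and may change from line to line.

The basic task is recall. Let the tokens be independent uniform signs and put $\cE_s=\EE(o-u_s)^2$. The zero output has $\cE_s=1$. We define
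\[
R_*(N,k)=\inf\big\{\|\bc\|_1:\ \text{some network in }\cN(N,k,B)\text{ with readout }\bc\text{ has }\cE_{\lceil N/2\rceil}\le\tfrac12\big\}.
\]
We also use the memory capacity of Jaeger \cite{Jaeger}, with a budget on the readout:
\[
\mathrm{MC}(N,k,R)=\sup_{\cN(N,k,B)}\ \sum_{s=1}^N\Big(1-\inf_{\|\bc\|_1\le R,\ o_0}\cE_s\Big).
\]

\paragraph{Motivation and background.}
For general $\gamma$, the gradient estimates of \cite{RM} assume
\begin{equation}\label{eq:RM}
\max\{\Dt(\gamma+\|\bW\|_\infty),\ \Dt\|\cW\|_\infty\}\le\tilde C\Dt^{\,r},\qquad \tfrac12\le r\le1 .
\end{equation}
For $r=1$ this keeps the product of the $N$ Jacobians bounded independently of $N$. Such a network, with fixed damping, lies in $\cN(N,0,B)$ for a suitable $B$. If its common frequency is allowed to grow up to the token rate, it lies in $\cN(N,1,B)$. Larger weights, as permitted by $r<1$, are treated in Proposition~\ref{prop:collision}.

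The mechanism behind our results is as follows. A weak coupling changes the state slowly, so the only fast clocks in the network are its free oscillations. Let their phases be $n\omega_1,\dots,n\omega_k$. The nonlinearity produces the harmonics $e^{\ii n\ell\cdot\omega}$, $\ell\in\Z^k$, with amplitudes that decay exponentially in $|\ell|_1$. Slow modulations of degree $j$ are likewise exponentially small in $j$. A readout of norm $e^K$ therefore reaches about $K^{k+1}$ temporal patterns, whereas singling out one position takes about $N$ of them. The main work is to show that arbitrary nonlinear feedback cannot beat this count.

\paragraph{Related work.}
The universality theorem of \cite{LRM} covers coRNN through the special case $\gamma=\epsilon=0$ with unrestricted weights. Upper approximation bounds for oscillators followed by a multilayer perceptron are given in \cite{HZXB}. The closest lower bound that we know is due to Ran-Milo et al.\ \cite{RanMilo}. They show that a \emph{linear diagonal} state space model with real eigenvalues needs exponentially large parameters or dimension to copy, whereas a complex model whose dimension is linear in the horizon does not. Our lower bound allows nonlinear recurrences with full feedback. It also determines the cost for every number of frequencies, including the logarithmic threshold.

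The curse of memory \cite{LHEL,WLL}, the lower bound for contractive recurrences in \cite{Song} and the damping horizon in \cite{Munigety} all concern the decay of memory. In our class the Jacobians do not decay, and the obstruction is one of resolution. The classical capacity bounds \cite{Jaeger,Dambre} are in terms of the width, which is unlimited here.

Several of our tools are known. Expansions of RNNs in iterated integrals appear in \cite{FMVB}, and the projection of a nonlinear output onto its linear part in \cite{Dambre,Song}. Pointwise bounds in shift-invariant spaces go back to \cite{BE}. The emulation of polynomials by smooth activations follows \cite{Mhaskar,DLM}. Coding position by oscillations on many scales is familiar from \cite{BPH,Vaswani}. Proposition~\ref{prop:collision} rests on exponentially accurate averaging \cite{Neishtadt}, and we use the interpolation technique of Gelfreich and Vieiro \cite{GV} for it.

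\section{Rigorous analysis of the oscillatory RNN}

Complete proofs of the propositions are in the supplementary material ({\bf SM}).

\paragraph{Bounds on the hidden states and their gradients.}
The whole class is gradient stable, with constants that do not depend on the width or the frequencies.

\begin{proposition}\label{prop:stable}
Let $N\ge C$. For every network in $\cN(N,k,B)$, every input and all $0\le t\le n\le N$,
\[
\|\bX_n\|_\infty\le C,\qquad
\Big\|\frac{\partial\bX_n}{\partial\bX_t}\Big\|_\infty\le C,\qquad
\Big\|\Big(\frac{\partial\bX_n}{\partial\bX_t}\Big)^{-1}\Big\|_\infty\le C .
\]
Changing one token changes $\bX_N$ by at most $C/N$.
\end{proposition}

The proof, in {\bf SM}\S\ref{sm:normal}, writes each step as a rotation plus a perturbation of size $\Dt$.

\paragraph{Lower bounds on the recall error.}
The next bound holds for any token distribution and any feature of the token to be recalled.

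\begin{proposition}\label{prop:lower}
Let $u_1,\dots,u_N\in\R^d$ be i.i.d., and let $\EE\varphi(u_1)=0$ and $\EE\varphi(u_1)^2=1$. Given $\Omega_1,\dots,\Omega_k$ and an integer $K\ge0$, there are numbers $\Pi_s\ge0$ with
\[
\sum_{s=1}^N\Pi_s\le d_K,\qquad \Pi_s\le\frac{d_K}{\min(s,N+1-s)},\qquad d_K:=\Big(11\Big(1+\frac K{k+1}\Big)\Big)^{k+1},
\]
such that every network in $\cN(N,k,B)$ with these frequencies satisfies, for every readout and every $s$,
\begin{equation}\label{eq:lower}
\EE\big(o-\varphi(u_s)\big)^2\ge1-\Pi_s-C\|\bc\|_1e^{-cK}.
\end{equation}
\end{proposition}

\emph{Sketch of the proof.} By Bessel's inequality, a small error forces the profile $\psi(t)=\EE[o\,\varphi(u_t)]$ to be close to the $s$-th unit vector. We deform the network with a parameter $\mu$, equal to $1$ for the given network, so that every harmonic and every summation over time carries a factor $\mu$. The Taylor coefficients of the deformed profile up to order $K$ then lie in a space of dimension at most $d_K$, which depends only on the frequencies. The Taylor series need not converge at $\mu=1$. However, the profile is holomorphic in a fixed neighbourhood of $[0,1]$, and a conformal change of variable gives a series that converges geometrically. The details are in {\bf SM}\S\ref{sm:lower}.

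\paragraph{Universality with stable gradients.}
Write
\[
\cL=(k+1)N^{1/(k+1)},
\]
and note that $\cL\ge\log N$. For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients.

\begin{proposition}\label{prop:upper}
Let $N\ge2$, $0\le k\le\log_2N$ and $0<\delta\le\frac12$.
\begin{enumerate}
\item[(a)] For every odd $Q\ge3$ there are a subspace $\cS\subset\R^N$ of dimension $\min(N,Q^{k+1})$ and a network with the following property. For each $\psi\in\cS$ with $\|\psi\|_\infty\le1$, a readout of norm at most $(Ne^{(k+1)Q}/\delta)^C$ approximates $\sum_n\psi(n)u_n$ within $\delta$ on $[-1,1]^N$.
\item[(b)] For every $D\ge1$ there is a network of width at most $(De^{\cL}/\delta)^{CD}$ with the following property. For each real polynomial $f(u_1,\dots,u_N)$ of degree at most $D$ with $\|f\|\le1$, a readout of norm at most $(De^{\cL}/\delta)^{CD}$ approximates $f$ within $\delta$ on $[-1,1]^N$.
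\end{enumerate}
These networks lie in $\cN(N,k,2)$. They have $\epsilon_i=1$, at most $\max(k,1)$ distinct values $\gamma_i$, and $\|\bW\|_\infty,\|\cW\|_\infty,\|\bV\|_\infty,\|\bb\|_\infty\le1$. If $\bX_0=0$ is required, the same holds with $(k+1)Q$ and $\cL$ multiplied by $\log N$ in the bounds.
\end{proposition}

\emph{Sketch of the proof.} Free oscillators with phase increments $\pi/Q^j$ encode $k$ base-$Q$ digits of the position, and their decaying amplitude supplies one more. A polynomial of degree $O((k+1)Q)$ in these signals selects one position. Neurons with small weights emulate this polynomial at a cost exponential in its degree, and store the selected token. A second group of neurons multiplies the stored tokens. The details are in {\bf SM}\S\ref{sm:upper}.

For $k\le1$ all neurons share one $\gamma$ and one $\epsilon$, so the networks are ordinary coRNNs. Since polynomials are dense, the case $k=0$ shows that coRNNs which start from rest and satisfy \eqref{eq:RM} with $r=1$ approximate every continuous function on $[-1,1]^N$.

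\paragraph{The cost of memory.}
The two bounds match, which gives our main result.

\begin{theorem}\label{thm:law}
Let $N\ge C$ and $0\le k\le\log_2N$. Then
\begin{equation}\label{eq:law}
\exp\big(c\,(k+1)N^{1/(k+1)}\big)\le R_*(N,k)\le\exp\big(C\,(k+1)N^{1/(k+1)}\big).
\end{equation}
Moreover, for all $R\ge N^C$,
\begin{equation}\label{eq:cap}
\frac12\min\Big\{N,\Big(\frac{c\log R}{k+1}\Big)^{k+1}\Big\}\le\mathrm{MC}(N,k,R)\le\min\Big\{N,\Big(\frac{C\log R}{k+1}\Big)^{k+1}\Big\}.
\end{equation}
For any sequence $k_N$, the cost $R_*(N,k_N)$ is bounded by a power of $N$ if and only if $\liminf k_N/\log N>0$.
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:law} is Proposition~\ref{prop:upper}(b) with $D=1$ and $\delta=\frac12$.

For the lower bound, put $q=N^{1/(k+1)}$ and $s=\lceil N/2\rceil$, and suppose that $\cE_s\le\frac12$. If $q\ge176$, take $K=(k+1)\lfloor q/176\rfloor\ge\cL/352$. Then $d_K\le(q/8)^{k+1}\le N/8$, so $\Pi_s\le\frac14$, and \eqref{eq:lower} gives $\|\bc\|_1\ge ce^{c\cL}$. If $q<176$, then $\cL\le C\log N$. Proposition~\ref{prop:stable} gives $|\EE[o\,u_s]|\le C\|\bc\|_1/N$, and $\cE_s\ge(1-\EE[o\,u_s])^2$. Hence $\|\bc\|_1\ge cN\ge ce^{c\cL}$. In both cases the prefactor can be absorbed for large $N$, because $\cL\ge\log N$.

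For the upper bound in \eqref{eq:cap}, sum \eqref{eq:lower} over $s$ with $K=\lceil C\log(NR)\rceil$. This gives $\mathrm{MC}\le d_K+1$, which has the stated form since $k+1\le C\log R$. The bound $\mathrm{MC}\le N$ is trivial.

For the lower bound in \eqref{eq:cap}, use Proposition~\ref{prop:upper}(a) with $\delta=1/(3N)$ and the largest odd $Q$ that the budget $R$ allows. Since $R\ge N^C$, we have $Q\ge\max(3,c\log R/(k+1))$. Let $\Pi$ be the orthogonal projection onto $\cS$, and take for $\psi$ its $s$-th column. Then $\cE_s\le(\sqrt{1-\Pi_{ss}}+\delta)^2\le1-\Pi_{ss}+3\delta$. Summing over $s$ gives $\mathrm{MC}\ge\dim\cS-1\ge\frac12\dim\cS$.

Finally, with $x=\log N/(k+1)$ we have $\cL/\log N=e^x/x$. For $k\le\log_2N$ the number $x$ is bounded away from zero, so this ratio is bounded exactly when $x$ is. Larger $k$ are covered because the class grows with $k$.
\end{proof}

\paragraph{On training.}
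The same law governs the work needed for learning.

\begin{corollary}\label{cor:train}
Let $N\ge C$ and $0\le k\le\log_2N$.
\begin{enumerate}
\item[(a)] Take the network and any target $f$ of Proposition~\ref{prop:upper}(b), and any input distribution on $[-1,1]^N$. Averaged projected stochastic gradient descent on the readout, with one fresh sample per step, reaches expected squared error $2\delta^2$ in $(De^{\cL}/\delta)^{CD}$ steps. For $k=\lfloor\log_2N\rfloor$, the width and the number of steps are at most $(DN/\delta)^{CD}$.
\item[(b)] Consider any procedure that trains all parameters, starts with readout entries in $[-1,1]$ and changes each of them by at most $1$ per step. If after $T$ steps it returns a network in $\cN(N,k,B)$ of width $m$ with $\cE_{\lceil N/2\rceil}\le\frac12$, then $2m(T+1)\ge e^{c\cL}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $R$ be the readout bound of Proposition~\ref{prop:upper}(b), whose readouts have $o_0=0$. The loss is convex in $\bc$. On the Euclidean ball of radius $R$ its minimum is at most $\delta^2$, and its stochastic gradients have norm at most $CmR$ by Proposition~\ref{prop:stable}. For a convex function on a ball of radius $R$ with stochastic gradients bounded by $G$, the method with a suitable constant step has expected excess loss $O(RG/\sqrt T)$ \cite[Theorem 6.1]{Bubeck}. Thus $T=Cm^2R^4/\delta^4$ suffices.

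(b) The final readout has $\|\bc\|_1\le2m(T+1)$, and \eqref{eq:law} applies.
\end{proof}

\paragraph{On nonlinear readouts and larger weights.}
One might hope to avoid the cost by putting a deep network on top of the RNN. For worst-case inputs this fails, because very different sequences lead to almost the same hidden state.

\begin{proposition}\label{prop:collision}
Let $\beta\ge1$, let $K\ge2$ be an integer, and suppose that
\begin{equation}\label{eq:colcond}
(C\beta K)^{k+1}\log K\le N .
\end{equation}
Put $s=\lceil N/2\rceil$. For any $\Omega_1,\dots,\Omega_k$ there are $n\in\{s,\dots,N\}$ and $u\in[-1,1]^n$ with $u_s=1$ such that
\[
\|\bX_n(u)-\bX_n(-u)\|_\infty\le e^{-K}.
\]
The same $u$ works for all networks with $\|\bV\|_\infty\le B$ that satisfy \eqref{eq:class} and \eqref{eq:bands}, where the bound on $\|\bW\|_\infty$ and $\|\cW\|_\infty$ is replaced by $\beta$.
\end{proposition}

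\emph{Sketch of the proof.} By Dirichlet's theorem, all $k$ phases nearly return after some number $\tau$ of steps, so a block of $\tau$ steps is close to the identity. We put one token in each block, with alternating signs and a slowly varying envelope. The two-block map has an approximate square root that commutes with it up to an exponentially small error. This square root carries the trajectory for $u$ to the trajectory for $-u$. The details are in {\bf SM}\S\ref{sm:collision}.

Pad $u$ with zeros. Each step is $(1+C\beta\Dt)$-Lipschitz in the coordinates of {\bf SM}\S\ref{sm:normal}, so the two final states differ by at most $Ce^{C\beta-K}$. Now consider any function of $\bX_N$ that recalls $u_s$ within $\frac12$ on $[-1,1]^N$. For $\beta=B$, fixed $k$ and large $N$, its Lipschitz constant is at least
\[
\exp\big(c\,(N/\log N)^{1/(k+1)}\big).
\]
For a coRNN with fixed $\gamma,\epsilon$ and bounded $\bV$ that satisfies \eqref{eq:RM} with $\frac12<r\le1$, we may take $k=0$ and $\beta=CN^{1-r}$. The Lipschitz constant is then at least $\exp(cN^r/\log N)$ for large $N$.

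\section{Discussion}

Gradient-stable oscillator networks are universal, and harmonics provide a proof, as Rusch and Mishra suggested. Stable gradients alone, however, do not make long time dependencies learnable in polynomial time. By \eqref{eq:cap}, for fixed $k$ a readout of norm $e^K$ recovers of order $K^{k+1}$ tokens once $K\ge C\log N$, up to the total of $N$. Each new frequency raises this exponent by one, whereas new neurons at an existing frequency leave it unchanged. This gives a reason to use heterogeneous frequencies, as later oscillatory models do \cite{Uni,LinOSS}, and says how many are needed.

The lower bounds use only the normal form \eqref{eq:normal}. They therefore also hold, with $k=0$, for first-order networks $x_n=x_{n-1}+\Dt(Ax_{n-1}+\sigma(\bW x_{n-1}+\bV u_n+\bb))$ with $\Dt=1/N$ and bounded $\|A\|_\infty$, $\|\bW\|_\infty$ and $\|x_0\|_\infty$. The ungated antisymmetric RNN \cite{anti} has this form.

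The results have limits. They are asymptotic in $N$ at fixed $B$, and the constants deteriorate as $B$ grows. Any fixed horizon $N\Dt$ reduces to our setting by rescaling, at the price of a larger $B$. The experiments in \cite{RM} use horizons of the order of tens, and we make no numerical prediction for them. The sharp upper bound uses a bounded nonzero initial state. For networks started from rest, our upper and lower bounds differ by a factor $\log N$ in the exponent. Finally, the lower bounds rely on the analyticity of $\tanh$, and we have not determined the cost for piecewise linear activations.

\appendix
\newpage
\begin{center}
{\bf Supplementary Material}
\end{center}

\section{A normal form and the proof of Proposition \ref{prop:stable}}\label{sm:normal}

Define $\tilde\omega_i\in(0,\pi/2]$ by $2\sin(\tilde\omega_i/2)=\Dt\,g_i$, and give neuron $i$ the complex amplitude
\[
a_i=z_i+N(e^{\ii\tilde\omega_i}-1)y_i=z_i+\ii e^{\ii\tilde\omega_i/2}g_iy_i .
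\]
The angle between $1$ and $\ii e^{\ii\tilde\omega_i/2}$ lies in $[\pi/2,3\pi/4]$. With $\|a\|=\max_i|a_i|$, we therefore have $\|a\|\le2\|\bX\|_\infty$ and $\|\bX\|_\infty\le\sqrt2\|a\|$. Substituting in \eqref{eq:rnn} and using $\Dt^2g_i^2=2-2\cos\tilde\omega_i$ gives
\[
a_{i,n}=e^{\ii\tilde\omega_i}\big(a_{i,n-1}+\Dt F_i\big),\qquad
F_i=\sigma(\bW\by+\cW\bz+\bV u_n+\bb)_i+(g_i^2-\gamma_i)y_i-\epsilon_iz_i,
\]
where $\by,\bz$ are taken at time $n-1$. Note that $0\le g_i^2-\gamma_i\le1$.

We may assume $\Omega_j\in[0,\sqrt2N]$. Put $\omega_j=2\arcsin(\Dt\,\Omega_j/2)$ and $\omega=(\omega_1,\dots,\omega_k)$. By \eqref{eq:bands}, each $i$ has an index $j(i)\in\{0,\dots,k\}$ such that $\vartheta_i=\tilde\omega_i-\omega_{j(i)}$ satisfies $|\vartheta_i|\le C\Dt$. Set $G_i=N(e^{\ii\vartheta_i}-1)a_i+e^{\ii\vartheta_i}F_i$, and regard each $a_i$ as a point of $\R^2$. Then
\begin{equation}\label{eq:normal}
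a_n=\Lambda\big(a_{n-1}+\Dt\,G(a_{n-1},u_n)\big),\qquad G(a,u)=La+P\sigma(Sa+\bV u+\bb).
\end{equation}
Here $\Lambda$ rotates the $i$-th plane by $\omega_{j(i)}$, and $L,P,S$ are real linear maps with
\[
\|L\|\le C,\qquad\|P\|\le1,\qquad\|S\|\le\sqrt2\,(\|\bW\|_\infty+\|\cW\|_\infty).
\]

Since $\Lambda$ is an isometry and $|\sigma|\le1$, we have $\|a_n\|\le(1+C\Dt)\|a_{n-1}\|+\Dt$. Hence $\|a_n\|\le C_1$, where $C_1$ does not depend on $\bW,\cW$. The Jacobian of one step is $\Lambda(I+\Dt\,\partial_aG)$ with $\|\partial_aG\|\le C$. For large $N$, this matrix and its inverse have norm at most $1+C\Dt$, and products of at most $N$ such matrices are bounded by $e^C$. Changing $u_n$ changes $a_n$ by at most $2\Dt$, and thus $a_N$ by at most $C\Dt$. This proves Proposition~\ref{prop:stable}. \qed

\medskip
Below we complexify $(\R^2)^m$ to $(\C^2)^m$, with the maximum of the Hermitian norms of the blocks. The map $\Lambda$ remains an isometry, and the norms of $L,P,S$ at most double. On the strip $|\im w|\le\pi/4$ we have $|\tanh w|\le1$ and $|\tanh'w|\le2$. Consequently, under \eqref{eq:class} there is $r_0=r_0(B)\in(0,1]$ such that, for every real $u$,
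\begin{equation}\label{eq:tube}
G(\cdot,u)\text{ is holomorphic and $C$-Lipschitz on }\{\|\im a\|\le r_0\},\text{ and }\|G(a,u)\|\le C(1+\|a\|)\text{ there}.
\end{equation}

\section{Proof of Proposition \ref{prop:lower}}\label{sm:lower}

Put $R=\|\bc\|_1$. For $p\ge0$ define a space of sequences on $\Z$ by
\[
E_p=\operatorname{span}_\C\big\{n\mapsto n^je^{\ii n\ell\cdot\omega}:\ 0\le j\le p,\ \ell\in\Z^k,\ |\ell|_1\le p\big\}.
\]
These spaces increase with $p$, are invariant under translation, and satisfy $E_p\cdot E_q\subset E_{p+q}$. We use the same symbol for their restrictions to $\{1,\dots,N\}$. Moreover,
\[
\dim E_K\le(K+1)2^k\binom{K+k}{k}\le2^k(k+1)\binom{K+k+1}{k+1}\le\Big(4e\,\frac{K+k+1}{k+1}\Big)^{k+1}\le d_K .
\]

\paragraph{Step 1: a holomorphic deformation.}
For $\mu\in\C$ put $\alpha_0=a_0$ and
\begin{equation}\label{eq:deform}
\alpha_n=\alpha_{n-1}+\mu\,\Dt\,\Lambda^{1-n}G(\mu\Lambda^{n-1}\alpha_{n-1},u_n).
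\end{equation}
For $\mu=1$ we have $\alpha_n=\Lambda^{-n}a_n$. For $\mu_0\in[0,1]$ the iterates are real and bounded by $C_1$, as in \S\ref{sm:normal}.

Let $|\mu-\mu_0|\le r_1\le1$ and $e_n=\|\alpha_n(\mu)-\alpha_n(\mu_0)\|$. At step $n$, the arguments of $G$ for $\mu$ and $\mu_0$ differ by at most $2e_{n-1}+C_1r_1$. As long as this is less than $r_0$, \eqref{eq:tube} gives
\[
e_n\le(1+C\Dt)e_{n-1}+C\Dt\,r_1,
\]
and so $e_n\le Cr_1$. If $r_1=r_1(B)$ is small enough, the condition holds for all $n\le N$ by induction. Thus, for every input, $\alpha_N(\mu)$ is holomorphic and bounded by $C$ on the convex set $U=\{\mu:\dist(\mu,[0,1])<r_1\}$.

There is a linear functional $h$, independent of the input and of norm at most $CR$, with $h(\alpha_N(1))=\bc^\top\bX_N$. Define
\[
\psi_\mu(s)=\EE\big[h(\alpha_N(\mu))\,\varphi(u_s)\big],\qquad1\le s\le N.
\]
The map $\mu\mapsto\psi_\mu\in\C^N$ is holomorphic on $U$. The variables $\varphi(u_s)$ are orthonormal, so Bessel's inequality gives $\|\psi_\mu\|_2\le CR$.

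\paragraph{Step 2: the $p$-th Taylor coefficient of $\psi_\mu$ at $0$ lies in $E_p$.}
We work with formal power series in $\mu$. Expand $G(a,u)=\sum_{q\ge0}G_q(a,u)$ at $a=0$, with $G_q$ homogeneous of degree $q$. Its coefficients are bounded functions of $u$. The increment in \eqref{eq:deform} at the point $\alpha$ is
\[
\Dt\sum_{q\ge0}\mu^{q+1}\Lambda^{1-n}G_q(\Lambda^{n-1}\alpha,u_n).
\]
The entries of $\Lambda^{\pm(n-1)}$ are linear combinations of $1$ and $e^{\pm\ii n\omega_j}$. The coefficient of $\mu^p$ is therefore a polynomial in $\alpha$ that depends on $n$ as a linear combination of the $e^{\ii n\ell\cdot\omega}$ with $|\ell|_1\le p$.

Let $\mathcal K_n(u)$ be the operator that composes a polynomial in $\alpha$ with the $n$-th step of \eqref{eq:deform}. By the preceding observation,
\begin{equation}\label{eq:koop}
\mathcal K_n(u)=I+\sum_{p\ge1}\mu^p\sum_{|\ell|_1\le p}e^{\ii n\ell\cdot\omega}D_{p,\ell}(u),
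\end{equation}
where the $D_{p,\ell}(u)$ are linear operators on polynomials and do not depend on $n$. We have $h(\alpha_N)=(\mathcal K_1(u_1)\cdots\mathcal K_N(u_N)h)(a_0)$. Each coefficient of this series is a finite sum of products of bounded functions of single tokens. Put $T_n=\EE\mathcal K_n(u_n)$ and $T_n'=\EE[\varphi(u_n)\mathcal K_n(u_n)]$. Independence gives
\begin{equation}\label{eq:profile}
\psi_\mu(s)=\big(A_s\,T_s'\,Z_s\,h\big)(a_0),\qquad A_s=T_1\cdots T_{s-1},\quad Z_s=T_{s+1}\cdots T_N .
\end{equation}

Call a series of operators depending on $s$ \emph{admissible} if, for each $p$, its coefficient of $\mu^p$ is a finite sum of elements of $E_p$ times operators independent of $s$. Products of admissible series are admissible, and $T_s'$ is admissible by \eqref{eq:koop}.

We show that $A_s$ is admissible by induction on $p$, using
\[
A_s=I+\sum_{1\le t<s}A_t(T_t-I).
\]
The series $T_t-I$ has no constant term, and its coefficients contain no powers of $t$. By the induction hypothesis, the coefficient of $\mu^p$ in $A_t(T_t-I)$ involves only sequences $t^j\zeta^t$ with $j\le p-1$, $\zeta=e^{\ii\ell\cdot\omega}$ and $|\ell|_1\le p$. The sum of such a sequence over $1\le t<s$ is a constant plus $\zeta^s$ times a polynomial in $s$ of degree at most $j+1$. It therefore lies in $E_p$. The coefficients of this polynomial may be large when $\zeta$ is close to $1$, but only membership in $E_p$ is used.

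The identity $Z_s=I+\sum_{s<t\le N}(T_t-I)Z_t$ shows in the same way that $Z_s$ is admissible. The claim now follows from \eqref{eq:profile}.

\paragraph{Step 3: continuation to $\mu=1$.}
Let $\chi$ map the unit disc conformally onto $U$ with $\chi(0)=0$, and put $w_0=\chi^{-1}(1)$. The number $|w_0|<1$ depends only on $B$. Expand $\psi_{\chi(w)}=\sum_pv_pw^p$. Each $v_p$ is a linear combination of the Taylor coefficients of $\psi_\mu$ of order at most $p$, so $v_p\in E_p$. Cauchy's estimate gives $\|v_p\|_2\le CR$. Truncating the series at $w=w_0$ yields
\begin{equation}\label{eq:near}
\dist(\psi_1,E_K)\le CR\,\frac{|w_0|^{K+1}}{1-|w_0|}\le CRe^{-cK}=:\eta .
\end{equation}

\paragraph{Step 4: the recall error.}
Let $\Pi_s$ be the $s$-th diagonal entry of the orthogonal projection of $\C^N$ onto $E_K$, and let $\mathbf e_s$ be the $s$-th unit vector. Then $\sum_s\Pi_s\le d_K$ and $\dist(\mathbf e_s,E_K)^2=1-\Pi_s$. Bessel's inequality and \eqref{eq:near} give
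\[
\EE(o-\varphi(u_s))^2\ge\|\psi_1-\mathbf e_s\|_2^2\ge\big(\sqrt{1-\Pi_s}-\eta\big)_+^2\ge1-\Pi_s-2\eta .
\]

It remains to bound a single $\Pi_s$. Put $l=\min(s,N+1-s)$. The projection onto the restriction of $E_K$ to $\{1,\dots,l\}$ has trace at most $d_K$. So there is $j\le l$ with
\[
|f(j)|^2\le\frac{d_K}{l}\sum_{t=1}^l|f(t)|^2\qquad\text{for all }f\in E_K .
\]
Translate the window so that $j$ moves to $s$. It stays inside $\{1,\dots,N\}$, and $E_K$ is translation invariant. Hence $|f(s)|^2\le(d_K/l)\|f\|_2^2$ on $E_K$, which means $\Pi_s\le d_K/l$. \qed

\section{Proof of Proposition \ref{prop:upper}}\label{sm:upper}

All constants in this section are absolute. We build the network in stages. New neurons receive input only from earlier ones and from the token, so they do not affect the earlier ones.

\subsection{Emulating polynomials with small weights}

A \emph{signal of gain $\kappa\ge1$} is a sequence $x_n$, $1\le n\le N$, given by a fixed real affine function of $(\by_{n-1},\bz_{n-1},u_n)$. We require that its coefficients, including the constant, have $\ell^1$ norm at most $\kappa$, and that $|x_n|\le\kappa$ for all inputs in $[-1,1]^N$.

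\begin{lemma}\label{lem:gate}
Let $x^1,\dots,x^p$ be signals of gain $\kappa$, let $D\ge1$ and $0<\delta\le\frac12$, and put $Y=((2\kappa)^D/\delta)^C$. There are at most $\binom{p+D}{D}Y$ signals $A^i$ of gain $1$ with the following property. For every complex polynomial $f$ of degree at most $D$ there are $c_i\in\C$ with $\sum_i|c_i|\le Y\|f\|$ such that, for all $n$ and all inputs,
\[
\Big|\sum_ic_i\,\sigma(A_n^i)-f(x_n^1,\dots,x_n^p)\Big|\le\delta\|f\| .
\]
\end{lemma}

\begin{proof}
Let $D'$ be the odd number in $\{D,D+1\}$. We first approximate $x^{D'}$ for $x\in[-1,1]$. By the partial fraction expansion of $\tanh$, its Taylor coefficient $t_{D'}$ at $0$ satisfies
\[
|t_{D'}|=2\sum_{j\ge0}\Big(\frac2{(2j+1)\pi}\Big)^{D'+1}\ge2^{-D'}.
\]
The function $w\mapsto\tanh(wx)$ is holomorphic and bounded by $\tan\frac32<15$ on $|w|\le\frac32$. Interpolate it at $M\ge2$ equally spaced nodes $w_l$ spanning $[-\frac14,\frac14]$, with Lagrange basis $\ell_l$. On $|w|=\frac14$, Hermite's formula bounds the interpolation error by $18(2/5)^M$, and
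\[
\sum_l|\ell_l(w)|\le\frac{(2(M-1))^{M-1}}{(M-1)!}\le(2e)^M .
\]
Extract the coefficient of $w^{D'}$ by Cauchy's formula on this circle and divide by $t_{D'}$. This gives real numbers $\theta_l$, independent of $x$, with
\begin{equation}\label{eq:power}
\Big|\sum_l\theta_l\tanh(w_lx)-x^{D'}\Big|\le18\cdot8^{D'}(2/5)^M,\qquad\sum_l|\theta_l|\le8^{D'}(2e)^M .
\end{equation}

A monomial of degree $j\le D$ equals $\kappa^jq_1\cdots q_{D'}$, where each factor is $1$ or some $x^i/\kappa$. The polarization identity reads
\[
q_1\cdots q_{D'}=\frac{(D')^{D'}}{2^{D'}D'!}\sum_{\varsigma\in\{\pm1\}^{D'}}\varsigma_1\cdots\varsigma_{D'}\Big(\frac1{D'}\sum_i\varsigma_iq_i\Big)^{D'} .
\]
Its coefficients have absolute sum at most $e^{D'}$, and each bracket is a signal of gain $1$. Apply \eqref{eq:power} to each bracket, with $M\le C\log((2\kappa)^D/\delta)$ chosen so that the error is at most $\delta e^{-D'}\kappa^{-D}$. The signals $A^i$ are the brackets multiplied by the $w_l$. There are at most $\binom{p+D}{D}2^{D'}M$ of them, and the bounds follow by summing over monomials.
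\end{proof}

\subsection{Clocks and accumulators}

Put $\epsilon_i=1$ and $\rho=\sqrt{1-\Dt}$, so that $\rho^N\ge\frac12$. For $\lambda=\rho e^{\ii\theta}$ with $0\le\theta\le\pi/2$, a \emph{$\lambda$-neuron} is one with
\[
\gamma=N^2|1-\lambda|^2\in[\tfrac14,2N^2].
\]
Let $\sigma_n$ denote its activation at step $n$. The following two facts are checked by substitution in \eqref{eq:rnn}.
\begin{itemize}
\item If $\sigma_n=0$, then $z_n=\lambda^n$, $y_n=\Dt\,\lambda^{n+1}/(\lambda-1)$ is a complex solution, and $g|y_0|\le2$.
\item The quantity $\xi_n=N\bar\lambda z_n+N^2(1-\bar\lambda)y_n$ satisfies
\begin{equation}\label{eq:acc}
\xi_n=\lambda\xi_{n-1}+\sigma_n .
\end{equation}
\end{itemize}

For $k\ge1$ let $\lambda_j=\rho e^{\ii\pi/Q^j}$, $1\le j\le k$. For $k=0$ use the single value $\lambda_1=\rho$, for which $\gamma\le1$. For each $j$ take two $\lambda_j$-neurons with zero weights and bias, initialized at the real and imaginary parts of the solution above. The real and imaginary parts of the clocks
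\[
p_{j,n}=\lambda_j^{\,n-1}
\]
are then signals of gain $1$. All further neurons are $\lambda_1$-neurons that start from rest.

If $\bX_0=0$ is required, use instead one $\lambda_j$-neuron with constant activation $\frac12$. By \eqref{eq:acc}, $\lambda_j^n=1-2(1-\lambda_j)\xi_n$, so the clocks have gain $13N^2$. The only change below is the value of $\kappa$ in the first application of Lemma~\ref{lem:gate}. It multiplies $(k+1)Q$ by $O(\log N)$ in the bounds.

\subsection{Proof of part (a)}

Write $\nu=n-1$. Let $\cS$ consist of the sequences
\[
\psi(n)=\rho^{k(Q-1)\nu}\,h_{\nu\bmod Q^k}(\rho^{2\nu}),\qquad1\le n\le N,
\]
where $h_0,\dots,h_{Q^k-1}$ are real polynomials of degree less than $Q$. Each residue class has $\lfloor N/Q^k\rfloor$ or $\lceil N/Q^k\rceil$ elements. Therefore $\dim\cS=\min(N,Q^{k+1})$.

\paragraph{Selecting a residue class.}
For a residue $a$ define
\[
F_a(p)=\prod_{j=1}^k\frac1Q\sum_{l=0}^{Q-1}\big(p_je^{-\ii\pi a/Q^j}\big)^l\big(\bar p_je^{\ii\pi a/Q^j}\big)^{Q-1-l},
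\]
with $F_0=1$ if $k=0$. As a polynomial in $\re p_j,\im p_j$ it has degree at most $k(Q-1)$ and $\|F_a\|\le2^{kQ}$. At $p_j=\lambda_j^\nu$, expansion in base $Q$ gives
\[
F_a=\rho^{k(Q-1)\nu}\,e^{-\ii\pi(1-Q^{-k})(\nu-a)}\,\frac1{Q^k}\sum_{l=0}^{Q^k-1}e^{2\pi\ii l(\nu-a)/Q^k}
=\rho^{k(Q-1)\nu}\,\mathbf 1\{\nu\equiv a\bmod Q^k\}.
\]
In the last step, the phase factor equals $1$ on the residue class because $Q^k-1$ is even.

\paragraph{Interpolating within a class.}
Let $\psi\in\cS$ with $\|\psi\|_\infty\le1$. Take $h_a=0$ on empty classes. Suppose the class of $a$ has $l\ge1$ elements, and put $l'=\min(l,Q)$. Since $N\le2lQ^k$, taking every $\lfloor l/l'\rfloor$-th element gives $l'$ values of $\nu$ at least $N/(4l')$ apart. The corresponding nodes $\rho^{2\nu}\in(0,1]$ are at least $1/(16l')$ apart.

We may take $h_a$ to be the interpolant at these nodes, where its values are at most $2^{kQ}$ in modulus. Lagrange's formula then gives
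\[
\big\|h_a(|p_1|^2)\big\|\le2^{kQ}\sum_{i=0}^{l'-1}\frac{(48l')^{l'-1}}{i!\,(l'-1-i)!}\le2^{kQ}(96e)^Q .
\]

\paragraph{Storing the tokens.}
Let $v_n$ denote either $u_n$ or the constant $1$. The polynomial
\[
v\,p_1\sum_aF_a(p)\,h_a(|p_1|^2)
\]
takes the value $\lambda_1^{n-1}\psi(n)v_n$ at step $n$. It involves at most $2k+3$ signals, has degree at most $(k+2)Q$, and has norm at most $e^{C(k+1)Q}$.

Apply Lemma~\ref{lem:gate} with accuracy $\delta e^{-C(k+1)Q}/N$, and add one neuron with pre-activation $A^i$ for each resulting signal. Since $A^i$ has gain $1$, the weight bounds of the proposition hold. Put $\Xi_n=\sum_ic_i\xi_{i,n}$. By \eqref{eq:acc} and $|\lambda_1|\le1$,
\begin{equation}\label{eq:store}
\Big|\Xi_n-\lambda_1^{\,n-1}\sum_{t\le n}\psi(t)v_t\Big|\le\delta,\qquad0\le n\le N .
\end{equation}
The neurons do not depend on $\psi$ or on the choice of $v$. Their number is at most $(Ne^{(k+1)Q}/\delta)^C$. The same bound holds for the $\ell^1$ norm of $\Xi_n$ as a linear function of $(\by_n,\bz_n)$, and hence of $\bX_n$, since $g_i\ge1$.

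The readout $\re(\lambda_1^{1-N}\Xi_N)$ with $v=u$ has error at most $2\delta$. Replacing $\delta$ by $\delta/2$ proves (a).

\subsection{Proof of part (b)}

Let $Q$ be the least odd integer with $Q\ge\max(3,N^{1/(k+1)})$. Then $\cS=\R^N$ and $(k+1)Q\le3\cL$. Put $\delta'=\delta/(8ND)$ and use \eqref{eq:store} with accuracy $\delta'/2$. We form signals $\re(\lambda_1^{2-N}\Xi_{n-1})$ from the following choices.
\begin{itemize}
\item For $1\le s<N$, take $\psi=\mathbf e_s$ and $v=u$. The resulting signal $x^s$ satisfies $|x_n^s|\le3$ for all $n$ and $|x_N^s-u_s|\le\delta'$.
\item Take $\psi=\mathbf e_{N-1}$ and $v=1$. The resulting signal $x^0$ satisfies $|x_n^0-\mathbf 1\{n=N\}|\le\delta'$.
\end{itemize}
Also put $x_n^N=u_n$. Since $N\le e^{\cL}$, these $N+1$ signals have a common gain $\kappa\le(De^{\cL}/\delta)^C$.

Given $f$, let $\tilde f=(x^0)^Df(x^1,\dots,x^N)$. It has degree at most $2D$ and $\|\tilde f\|\le1$. For $n<N$ we have $|\tilde f(x_n)|\le(3\delta')^D\le3\delta'$. At the last step,
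\[
|\tilde f(x_N)-f(u)|\le(1+\delta')^{2D}-1\le4D\delta' .
\]
Apply Lemma~\ref{lem:gate} with degree $2D$ and accuracy $\delta'$, and add the corresponding neurons, which do not depend on $f$. By \eqref{eq:acc}, the readout $\re\sum_ic_i\xi_{i,N}$ differs from $f(u)$ by at most
\[
N\delta'+3N\delta'+4D\delta'\le\delta .
\]
Since $\binom{N+1+2D}{2D}\le(N+2)^{2D}$, both the width and the readout norm are at most $(De^{\cL}/\delta)^{CD}$. \qed

\section{Proof of Proposition \ref{prop:collision}}\label{sm:collision}

\subsection{An approximate square root}

The following lemma adapts the method of \cite{GV}.

\begin{lemma}\label{lem:root}
Let $M\ge1$ be an integer, $r_1>0$ and $\eta=r_1/(128M)$. Let $\Phi_+,\Phi_-$ be holomorphic on the ball of radius $r_1$ about a point $w$ of a finite-dimensional complex normed space. Suppose that $\|\Phi_\pm-\id\|\le\eta$ and $\|\Phi_+-\Phi_-\|\le\zeta$ on this ball. Put $F=\Phi_-\circ\Phi_+$, and let $\Psi(w)$ be the value at $\frac12$ of the polynomial of degree at most $M$ that interpolates $j\mapsto F^j(w)$ at $j=0,\dots,M$. Then
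\begin{align}
\|\Psi(F(w))-F(\Psi(w))\|&\le r_12^{-M},\label{eq:commute}\\
\|\Psi(w)-\Phi_\pm(w)\|&\le r_12^{-M}+9^M\zeta.\label{eq:ends}
\end{align}
Moreover, $\Phi_\pm$ are $(1+\frac1{64M})$-Lipschitz on the ball of radius $r_1/2$ about $w$.
\end{lemma}

\begin{proof}
The last statement is Cauchy's estimate for $\Phi_\pm-\id$.

For a holomorphic map $H$ put $H_\mu=\id+\mu(H-\id)$. The coefficient of $\mu^i$ in $H_\mu^j(w)$ is a polynomial in $j$ of degree at most $i$. This follows by induction on $i$ from
\[
H_\mu^{j+1}(w)-H_\mu^j(w)=\mu(H-\id)(H_\mu^j(w)).
\]
These polynomials define a formal series $w(j)$ for every real $j$. At each order in $\mu$, the identity $w(j+1)=H_\mu(w(j))$ is polynomial in $j$, so it holds for all real $j$. Interpolation of degree $M$ in $j$ is exact modulo $\mu^{M+1}$.

First take $H=F$, and let $\Psi_\mu$ be built from $F_\mu$. Modulo $\mu^{M+1}$ we have $\Psi_\mu(w)=w(\frac12)$ and $\Psi_\mu(F_\mu(w))=w(\frac32)$. Hence
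\begin{equation}\label{eq:order}
\Psi_\mu(F_\mu(w))-F_\mu(\Psi_\mu(w))=O(\mu^{M+1}).
\end{equation}
For $|\mu|\le8$ and $j\le M+1$, we have $\|F_\mu^j(w)-w\|\le16(M+1)\eta\le r_1/4$. For $1\le i\le M$, the $i$-th forward difference of this orbit at $j=0$ or $j=1$ is thus at most $2^ir_1/4$, and it is $O(\mu^i)$. By the Schwarz lemma it is at most $2^{-i}r_1/4$ for $|\mu|\le2$.

In Newton's interpolation formula these differences are multiplied by $\binom{1/2}{i}$, which has modulus at most $1$. So for $|\mu|\le2$ the point $\Psi_\mu(w)$ is within $r_1/4$ of $w$, and both terms in \eqref{eq:order} are holomorphic and within $r_1/2$ of $w$. The Schwarz lemma at $\mu=1$ gives \eqref{eq:commute}.

Next take $H=\Phi_+$. Write $\Psi(w)=\sum_j\theta_jF^j(w)$. Here $\sum_j\theta_j=1$, and Newton's formula gives $\sum_j|\theta_j|\le2^{M+1}$. The function $\sum_j\theta_jH_\mu^{2j}(w)-H_\mu(w)$ is $O(\mu^{M+1})$ and is bounded by $2^Mr_1$ for $|\mu|\le8$. It is therefore at most $r_12^{-M}$ at $\mu=1$. The Lipschitz bound gives $\|F^j(w)-\Phi_+^{2j}(w)\|\le2M\zeta$ for $j\le M$. Since $2^{M+2}M+1\le9^M$, we obtain \eqref{eq:ends} for both signs.
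\end{proof}

\subsection{Construction of the colliding inputs}

Let $M=C_2K$, where the integer $C_2=C_2(B)$ will be chosen in Step 3. Until then, constants do not depend on $C_2$.

\paragraph{Step 1: blocks close to the identity.}
Put $x=\beta a$ in \eqref{eq:normal}. One step with token $v$ becomes
\[
f_v(x)=\Lambda\big(x+\Dt\,Lx+\Dt\,\beta P\sigma(\beta^{-1}Sx+\bV v+\bb)\big),\qquad\|\beta^{-1}S\|\le2\sqrt2 .
\]
For real inputs, all states lie in the real ball $\mathcal B$ of radius $C_1\beta$ about the origin. Choose $r_1=r_1(B)\le\frac14$ so small that the arguments of $\sigma$ have imaginary part at most $\pi/4$ whenever $\dist(x,\mathcal B)\le4r_1$ and $\dist(v,[-1,1])\le2r_1$. On this complex set, $f_v(x)$ is holomorphic in $(x,v)$ and $\|f_v(x)-\Lambda x\|\le C\beta\Dt$.

Put $\eta=r_1/(128M)$ and $H=\lceil C_3\beta M\rceil$, with $C_3=C_3(B)$ large. By Dirichlet's theorem there is an integer $1\le\tau\le H^k$ with $|e^{\ii\tau\omega_j}-1|\le2\pi/H$ for all $j$. Condition \eqref{eq:colcond}, with its constant chosen at the end, ensures $H^{k+1}\le N$.

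Define the block map $\phi_v=f_0^{\tau-1}\circ f_v$. The map $\Lambda$ preserves the distance to $\mathcal B$. Induction over the $\tau$ steps therefore shows, for large $C_3$, that $\phi_v(x)$ is holomorphic for $\dist(x,\mathcal B)\le2r_1$ and $\dist(v,[-1,1])\le2r_1$, with
\[
\|\phi_v(x)-x\|\le\|(\Lambda^\tau-I)x\|+C\beta\tau\Dt\le C\beta/H\le\eta .
\]

\paragraph{Step 2: the input.}
Let $A(t)=\exp(1-\cosh t)$. For $|\im t|\le1$ we have
\[
|A(t)|\le\exp\big(1-\tfrac12\cosh\re t\big),\qquad|A'(t)|\le2 .
\]
On pairs $(x,t)$, with the maximum norm, define
\[
\Phi_\pm(x,t)=\big(\phi_{\pm A(t)}(x),\ t+\eta\big).
\]
Lemma~\ref{lem:root} applies to these maps at every point of $\mathcal B\times\R$.

Let $J$ be the least even integer with $J\eta\ge\log M+C_4$. By the decay of $A$ and Cauchy's estimate in $v$, we can choose $C_4=C_4(B)$ so that the lemma holds with $\zeta=r_118^{-M}$ at points with $t=\pm J\eta$. At these points the right side of \eqref{eq:ends} equals $2r_12^{-M}$.

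Define
\[
u_{s+j\tau}=(-1)^jA(j\eta),\qquad-J\le j\le J,
\]
and let all other tokens up to $n=s+(J+1)\tau-1$ be zero. Then $u_s=1$, and $u$ does not depend on the weights. We have $(J+1)\tau\le CM\log M\cdot H^k$, which is at most $N/4$ by \eqref{eq:colcond}. So all the blocks fit inside $\{1,\dots,N\}$.

\paragraph{Step 3: comparison of the trajectories.}
Let $x$ be the state just before the first block. It is the same for $u$ and $-u$. Put
\[
w=(x,-J\eta),\qquad w_j=F^j(w),\qquad w_j'=F^j(\Phi_-(w)),\qquad0\le j\le J.
\]
The first components of $w_j$ and $w_j'$ are states of the network under $u$ and $-u$, respectively. So all these points lie in $\mathcal B\times\R$. At time $n$, the input $u$ leads to $\Phi_+(w_J)$ and the input $-u$ leads to $w_J'$.

Let $e_j=\|\Psi(w_j)-w_j'\|$. By \eqref{eq:ends}, $e_0\le2r_12^{-M}$. As long as $e_j\le r_1/4$, we use \eqref{eq:commute} at $w_j$ and the Lipschitz bound about $w_j'$ to get
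\[
e_{j+1}\le r_12^{-M}+\Big(1+\frac1{64M}\Big)^2e_j .
\]
Since $J\le CM\log M$, iteration gives
\[
e_j\le(J+2)\,e^{J/(32M)}\,r_12^{-M}\le M^C2^{-M}.
\]
For large $C_2$ this is less than $r_1/4$, so the bound holds for all $j\le J$. Applying \eqref{eq:ends} at $w_J$, we conclude that
\[
\|\bX_n(u)-\bX_n(-u)\|_\infty\le\sqrt2\,\|\Phi_+(w_J)-w_J'\|\le\sqrt2\,(M^C+2r_1)\,2^{-M}.
\]
We now fix $C_2$ so large that this is at most $e^{-K}$ for every $K\ge2$. Finally, we choose the constant in \eqref{eq:colcond} large enough for its two uses above. \qed

\end{document}
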